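# SHARP MINIMAX REGRET FOR ONLINE DISTRIBUTIONALLY ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the minimax policy regret of single-trajectory robust average-reward learning depends on the number of states $S$, the number of actions $A$, and the bound $B$ on the instance parameters. Only the exponent of the horizon $T$ was previously matched. For KL and Pearson $\chi^2$ balls of any fixed radius $\delta$, the regret is $\widetilde\Theta\big(S(B/S)^{\bar\omega}\sqrt{BSAT}\big)$, where $\bar\omega\in[1/2,1)$ is an explicit function of the divergence and the radius. For total variation, Hellinger and reverse KL balls below saturation, it is $\widetilde\Theta(B^{1/3}T^{2/3})$. These rates hold after a polynomial burn-in, in the parameter ranges of Theorem 3. The upper bounds cover every $f$-divergence and require no structural margins or bias-span assumption. When transitions cannot be created, square-root regret also holds beyond the radius at which the robust Bellman equation loses its scalar solution, even against the best gain over all initial states.

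## 1 INTRODUCTION

A robust MDP scores a policy by its performance under the least favorable kernel near a nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). In online learning, data come from the nominal kernel alone. States that matter under the least favorable kernel may therefore be expensive to observe.

Anonymous (2026), cited below as [A26], studies this problem for average reward and $f$-divergence balls. Its main result, Theorem 5, gives minimax regret $\widetilde\Theta(\sqrt T)$ when the adversary cannot create transitions and $\delta$ is below a Bellman radius $\delta_f^{\rm bell}(P)$. With creation, it gives $\widetilde\Theta(T^{2/3})$ on communicating MDPs. The other parameters are unmatched: without creation, the bounds are $\Omega(\sqrt{SAT})$ and $\widetilde O(B^3S\sqrt{AT})$. That paper leaves this gap open and asks whether directed exploration helps. It has no guarantee for $\delta\ge\delta_f^{\rm bell}(P)$.

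This paper makes four contributions.

- We match the dependence on $S,A,B,T$, up to logarithms, for all five divergences tabulated in [A26]. The bounds hold on that paper's own families, separately in each of its regimes.
- We prove square-root regret without creation at every radius. The Bellman radius is therefore not a threshold for learning.
- We identify the cost of exploration. Without creation, the diameter affects only lower-order terms. With creation, the leading term involves the smaller of the uniform-exploration time and $SA$ times the diameter, and both dependences are sharp.
- We give algorithms that attain these rates without enumerating policies or sets of states.

## 2 RELATED WORK

The closest work is [A26], from which we take the model, the regret criterion and the benchmark families. Latham & Moharrami (2027) prove regret $\widetilde O(\sqrt{AT/\delta})$ for KL balls when all transition probabilities are at least $\sqrt{8\delta}$. They also treat known supports under a Doeblin condition and a small radius. With a simulator, Yang et al. (2026) find the minimax sample complexity for total variation, and Lu et al. (2026) give sample and span bounds under weak communication. Wang & Atia (2026) study state-dependent robust gains when the model is known.

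Our upper bounds adapt several known tools:

- exploration of unknown pairs (Kearns & Singh, 2002; Tarbouriech et al., 2021);
- elimination with an optimal design (Kiefer & Wolfowitz, 1960; Zhang et al., 2022);
- leave-one-state-out concentration (Agarwal et al., 2020);
- bounded potentials from energy games (Brim et al., 2011).

The idea that biasing a walk raises probabilities to a power appears in Azar et al. (1996) and Haslegrave et al. (2022). Our span estimate combines it with the rising-sun argument of Riesz (1932).

The lower bounds use the bandit argument of Auer et al. (2002), the tree layout of Jaksch et al. (2010), and, with creation, the revealing construction of [A26]. Exits that are almost deletable appear in the hard instances of Shi et al. (2023). He et al. (2025) show that a mismatch between nominal and adversarial visitation is costly in episodic problems.

## 3 PRELIMINARIES

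The MDP has state set $\mathcal S$, action set $\mathcal A$, known rewards $r\in[0,1]$, and unknown rows $P_{s,a}$. As in [A26], $f$ is convex, lower semicontinuous, finite on $(0,\infty)$, zero at $1$, and not affine on any neighborhood of $1$. Subtracting a multiple of $t-1$, we assume $f\ge0$. Put

$$D_f(p\|q)=\sum_{q_i>0}q_if(p_i/q_i)+f'(\infty)\sum_{q_i=0}p_i,\qquad \sigma(q,u)=\min\{p^\top u:D_f(p\|q)\le\delta\}.$$

A row $p$ is *feasible* for $q$ if $D_f(p\|q)\le\delta$, and a kernel is feasible if all its rows are. The robust gain $g^\pi_{{\rm rob},P}(s)$ of a stationary randomized policy is the infimum of its average reward from $s$ over feasible kernels. The class $\mathcal F_{\rm ne}=\{f:f'(\infty)=\infty\}$ consists of the generators that forbid new transitions.

We use the standard verification argument. Suppose no feasible row of a deterministic policy $\pi$ leaves a set $Z$, and

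$$g+h(s)\le r(s,\pi(s))+\sigma(P_{s,\pi(s)},h),\qquad s\in Z. \tag{1}$$

Telescoping gives $g^\pi_{{\rm rob},P}\ge g$ on $Z$. If (1) is an equality, the minimizing rows show that the gain equals $g$.

Deleting mass $t$ from a row costs $\theta_f(t)=tf(0)+(1-t)f(1/(1-t))$, with $\theta_f(1)=f(0)+f'(\infty)$. Let $q_\star=\sup\{t:\theta_f(t)\le\delta\}$. We assume $0<\delta<\theta_f(1)$. This allows every finite radius in $\mathcal F_{\rm ne}$, and [A26] shows that the minimax regret is zero for $\delta\ge\theta_f(1)$.

Define

$$x(t)=\max\{z:D_f((z,1-z)\|(t,1-t))\le\delta\},\qquad y(t)=1-x(1-t).$$

By data processing, these are the largest and smallest feasible masses of an event with nominal mass $t$. Joint convexity and lower semicontinuity of $D_f$ make $x$ concave and continuous. It is nondecreasing and satisfies $x(t)\ge t$ and $x(0)<1$. Moreover, $x(0)=0$ exactly when $f\in\mathcal F_{\rm ne}$, and $y(t)=0$ exactly when $t\le q_\star$.

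For a weakly communicating $P$, let $C(P)$ be its closed communicating class. Write $\tau_s$ for the hitting time of $s$. We use three nominal parameters:

- $p_{\min}(P)$ is the least positive entry in the rows based in $C(P)$.
- $D(P)=\max_{s\in\mathcal S,\,s'\in C(P)}\min_\pi\mathbb E^\pi_s\tau_{s'}$ is the diameter.
- $D_0(P)$ is one plus the largest expected time for the uniform policy to play a given pair in $C(P)\times\mathcal A$, from any state. Thus $D(P)\le D_0(P)$.

Constants $c,C>0$ depend only on $(f,\delta)$ and may change between occurrences. Tildes hide these constants and polylogarithmic factors in the remaining parameters.

## 4 LOOPS AND THE AMPLIFICATION EXPONENT

A *loop* is a set of pairs $K=\{(s,\pi(s)):s\in Z\}$, where $\pi$ is deterministic and $Z$ is a nominal recurrent class of $\pi$. Let $L(P)$ be the largest expected nominal hitting time between two states of a loop, when that loop is followed.

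For $f\in\mathcal F_{\rm ne}$, define

$$\omega=\sup_{0<t<1}\frac{\log x(t)}{\log t}\in(0,1],\qquad \bar\omega=\max\{\omega,1/2\}. \tag{2}$$

The adversary can thus raise any probability $t$ to at least $t^\omega$. For Pearson, $f(t)=(t-1)^2/2$ and $x(t)=\min\{1,t+\sqrt{2\delta t(1-t)}\}$. Hence $\omega=1/2$ for $\delta\ge1/2$, and $\omega>1/2$ for smaller radii. For KL, $\omega>1/2$ exactly when $\delta<\max_t{\rm kl}(\sqrt t\|t)\approx0.179$, where ${\rm kl}$ is Bernoulli relative entropy.

**Theorem 1.** *Let $f\in\mathcal F_{\rm ne}$, and let $P$ and $\delta$ be arbitrary.*

*(i) On each loop $K$, equality in (1) has a solution $(g(K),h_K)$ with $\min h_K=0$. If the hitting times of $K$ are at most $L$, then*

$$\max h_K\le4(1+1/\omega)\,S^{1-\omega}L^\omega .$$

*(ii) The best gain $\bar g(P):=\max_s\sup_\pi g^\pi_{{\rm rob},P}(s)$ equals $\max_Kg(K)$.*

The best gain therefore always has a local Bellman solution of controlled span, whether or not a global scalar solution exists. Appendix B proves the theorem.

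## 5 ONLINE LEARNING AT EVERY RADIUS

In round $t$, the learner announces a stationary policy $\pi_t$, draws $A_t\sim\pi_t(\cdot|S_t)$, and observes a nominal transition. As in [A26], the announcement may change in every round. Define

$${\rm Reg}(T)=\sum_{t<T}\big[\bar g(P)-g^{\pi_t}_{{\rm rob},P}(S_t)\big].$$

This is the regret of [A26] whenever the optimal gain is scalar. In general, it dominates the regret against the optimal gain from the current state.

For $f\notin\mathcal F_{\rm ne}$, put

$$\psi(t)=tf'_+(t)-f(t),\qquad \kappa_f(B)=1+\sup_{1\le t\le B}\psi(t)/\sqrt t .$$

The function $\psi$ is nonnegative and nondecreasing on $[1,\infty)$. It equals $1/2$ for total variation, $\sqrt t-1$ for squared Hellinger, and $\log t$ for reverse KL. In these three cases $\kappa_f\le2$.

**Theorem 2.** *Let $P$ be weakly communicating, with known bounds $D(P)\le D$ and $p_{\min}(P)\ge p_\wedge$. The following hold from every initial state.*

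*(i) Suppose $f\in\mathcal F_{\rm ne}$ and $L(P)\le L$ for a known $L\ge1$. At every radius, Algorithm 1 satisfies*

$$\mathbb E\,{\rm Reg}(T)\le\widetilde O\Big(\big(S^{1-\omega}L^\omega+\sqrt{S/p_\wedge}\big)\sqrt{LSAT}+{\rm poly}(S,A,D,L,1/p_\wedge)\Big).$$

*(ii) Suppose $f\notin\mathcal F_{\rm ne}$, $C(P)=\mathcal S$, and $D_0(P)\le D_0$ for a known $D_0\le\infty$. With $\Lambda=\min\{D_0,DSA\}$, Algorithm 2 satisfies*

$$\mathbb E\,{\rm Reg}(T)\le\widetilde O\Big(\Lambda^{1/3}\big(\kappa_f(2/p_\wedge)T\big)^{2/3}+{\rm poly}(S,A,D,1/p_\wedge)\Big).$$

Running Algorithm 1 with $D=L=1/p_\wedge=\lceil\log T\rceil$ removes the need for prior bounds on a fixed instance.

**Corollary 1.** *For $f\in\mathcal F_{\rm ne}$ and any $\delta>0$, one learner has expected regret $\widetilde O(\sqrt T)$ on every fixed weakly communicating MDP.*

Algorithm 1 keeps a pair $(s,a)$ if some policy that plays $a$ at $s$ is certified to be nearly optimal from $s$. It announces that policy whenever it plays the pair. The learner can then follow any route through the surviving pairs at small cost. Algorithm 2 explores and commits. Appendix C contains both algorithms and their analysis.

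## 6 MINIMAX RATES

Let $\mathfrak R_f^\xi(T;B)$ be the minimax expected regret, over rewards, initial states and kernels, on the family of [A26] with parameter bound $B$ and regime $\xi\in\Xi_f$. Here $\Xi_f=\{{\rm core},{\rm all},{\rm bell}\}$ if $q_\star>0$, and $\Xi_f=\{{\rm core}\}$ otherwise. Appendix A recalls the definitions.

We add a larger family, labeled ${\rm any}$. It consists of the weakly communicating kernels with $D(P)\le B$ and $p_{\min}(P)\ge1/B$. Without creation we also require $L(P)\le B$, and with creation we require $C(P)=\mathcal S$. This family contains all the earlier ones and includes kernels with $\delta\ge\delta_f^{\rm bell}(P)$.

**Theorem 3.** *Fix $f$ and $0<\delta<\theta_f(1)$. There is $C_0=C_0(f,\delta)$ such that the following hold for $S,A\ge2$, $B\ge S$ and $T\ge(SAB)^{C_0}$.*

*(i) No creation. If $f\in\mathcal F_{\rm ne}$, then for every $\xi\in\Xi_f\cup\{{\rm any}\}$,*

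$$\mathfrak R_f^\xi(T;B)\le\widetilde O\Big(S(B/S)^{\bar\omega}\sqrt{BSAT}\Big).$$

*(ii) Sharpness. For KL and Pearson, the bound in (i) is matched up to logarithms for each such $\xi$, provided $B\ge(SA)^{C_0}$ and $S\ge C_0\log B$.*

*(iii) Creation. Let $f\notin\mathcal F_{\rm ne}$. Set $\Lambda_\xi=B$ for $\xi\in\Xi_f$ and $\Lambda_{\rm any}=BSA$. Then*

$$c\,\Lambda_\xi^{1/3}\big(\kappa_f(cB)T\big)^{2/3}\le\mathfrak R_f^\xi(T;B)\le\widetilde O\Big(\Lambda_\xi^{1/3}\big(\kappa_f(2B)T\big)^{2/3}\Big),$$

*where the lower bound assumes $S\ge C_0$ and $B\ge C_0SA$.*

In these ranges, the leading terms on the families of [A26] compare as follows.

| Divergence | Lower bound in [A26] | Upper bound in [A26] | Theorem 3 |
|---|---|---|---|
| KL, Pearson | $\sqrt{SAT}$ | $B^3S\sqrt{AT}$ | $\widetilde\Theta\big(S^{3/2-\bar\omega}B^{1/2+\bar\omega}\sqrt{AT}\big)$ |
| TV, Hellinger, reverse KL | $T^{2/3}$ | ${\rm poly}(B,S,A)\,T^{2/3}$ | $\widetilde\Theta\big(B^{1/3}T^{2/3}\big)$ |

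The first rate equals $\widetilde\Theta(SB\sqrt{AT})$ at large radii. Its exponent of $B$ tends to $3/2$ as the fixed radius is taken smaller.

Two mechanisms account for the maximum in (2). An almost deletable exit turns a large bias span into statistical sensitivity, which gives the exponent $\omega$. A series of rare transitions accumulates relative estimation errors, which gives the exponent $1/2$. Appendix D constructs both.

## 7 CONCLUSION AND LIMITATIONS

For the five standard divergences, the minimax regret is now determined up to logarithms in $S,A,B,T$ within the ranges of Theorem 3. Without creation, the radius changes the exponents of $S$ and $B$, while square-root regret holds at every radius.

Our matching lower bound without creation covers only KL and Pearson. It does not cover $S\ll\log B$ or values of $B$ close to $SA$. We have not optimized the burn-in or tracked how the constants depend on $\delta$. Algorithm 1 also relies on changing its announcement frequently, and we do not know whether the same rate is possible with few policy switches.

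## A NOTATION FOR THE BENCHMARK FAMILIES

These definitions are from [A26]. A nonempty set of states is *closed* in a transition graph if no action leaves it. It is *closable* if each of its states has an action that stays inside. A graph is weakly communicating if its rows are nonempty and every closed set meets every closable set. The *core* consists of the edges with nominal probability above $q_\star$; every feasible kernel contains them.

With creation, $\delta^{\rm bell}_f(P)=\infty$. Without creation, $\delta<\delta_f^{\rm bell}(P)$ means that every set closed under some feasible kernel meets every nominally closable set. The regimes are:

- **core:** the core is weakly communicating;
- **all:** the core is not weakly communicating, but every feasible kernel is;
- **bell:** some feasible kernel is not weakly communicating, but $\delta<\delta_f^{\rm bell}(P)$.

Each family requires a weakly communicating $P$ with $D_0,H_{\rm loc}\le B$ and $p_{\min},\Delta_\theta\ge1/B$. The last two regimes also require $\Delta_{\rm bell}\ge1/B$. Finally, $D_{\rm cmp}\le B$ is required without creation, and $C(P)=\mathcal S$ with creation. The additional parameters are as follows.

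- $\Delta_\theta$ is the least value of $\theta_f(P(e))-\delta$ over core edges $e$ based in $C(P)$.
- $\Delta_{\rm bell}=\min\{1,p_{\min},m_{\rm bell}\}$. With creation, $m_{\rm bell}=\infty$. Otherwise it is the minimum of $\max_{s\in I,a}P(I^c|s,a)-q_\star$ over nonempty $I\subset C(P)$ disjoint from a nominally closable subset of $C(P)$.
- $H_{\rm loc}$ is the supremum of the span ${\rm sp}(v)=\max v-\min v$ of the optimal robust discounted value. The supremum is over discounts and over centers on $C(P)$ within rowwise $\ell_1$ distance $\frac12\min\{1,\epsilon_{\rm wc},p_{\min}\}$ of $P$. Without creation, these centers have no new edges. Here $\epsilon_{\rm wc}$ is the largest distance within which $\delta<\delta_f^{\rm bell}$ persists.
- $D_{\rm cmp}$ is the largest nominal expected time from a state of $C(P)$ to a given recurrent state, over *comparison policies*. These are deterministic policies whose single nominal recurrent class contains their recurrent classes under all feasible kernels.

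Proposition 8 and Lemma 18 of [A26] state that, for $f\in\mathcal F_{\rm ne}$ and $\delta<\delta_f^{\rm bell}(P)$, every loop extends to a comparison policy with that loop as its recurrent class. Hence $L(P)\le D_{\rm cmp}$. Together with $D(P)\le D_0(P)$, this places every benchmark family inside the family ${\rm any}$.

## B LOOP STRUCTURE AND BIAS SPAN

### B.1 A change of scale

**Lemma 1.** *Let $m\ge1$, and let $V\subset[0,\infty)$ contain $0$ and have at most $S$ points. There is a continuous, strictly increasing $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ such that:*

*(a) $\Phi(t+1)-\Phi(t)=1$ for $t\in V$;*

*(b) for every $i\ge0$, the ratio $(\Phi(t)-\Phi(i))/(t-i)^m$ is nonincreasing in $t>i$;*

*(c) $t\le4(m+1)S^{1-1/m}\Phi(t)^{1/m}$ for all $t\ge0$.*

*Proof.* Mark each cell $(n-1,n]$ that meets $(t,t+1]$ for some $t\in V$. At most $J=2S$ cells are marked, including the first. Give $\Phi$ slope $a_n$ on cell $n$, where $a_n=1$ on marked cells and otherwise

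$$a_n=m\min_{1\le i<n}\frac{a_i+\dots+a_{n-1}}{n-i}.$$

All slopes are at least one, and (a) holds.

Let $t$ lie in cell $n$, and let $0\le i<t$. We claim that the average slope on $[i,t]$ is at least $a_n/m$. This is clear if the cell is marked or $i\ge n-1$. Otherwise, that average is a convex combination of $a_n$ and averages over blocks of whole cells ending at cell $n-1$. Each of these is at least $a_n/m$. Thus the ratio in (b) has nonpositive logarithmic derivative.

For (c), fix an integer $N\ge J$. Sort $a_1,\dots,a_N$ increasingly as $a_1^*,\dots,a_N^*$, with partial sums $\Sigma_k$. We claim that

$$a_k^*\ge m\,\Sigma_{k-J}/(k-J),\qquad J<k\le N. \tag{3}$$

At least $k-J$ unmarked cells have slope at most $a_k^*$. Each is immediately preceded by a block with average slope at most $a_k^*/m$. Select the block with the rightmost endpoint, discard all blocks ending inside it, and repeat. The selected blocks are disjoint and cover all the endpoints. Their union has at least $k-J$ cells, so its average slope is at least $\Sigma_{k-J}/(k-J)$. This proves (3).

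Set

$$b(k)=J\Big(\frac{k+(m-1)J}{(m+1)J}\Big)^m .$$

For $J\le k\le\min\{2J,N\}$ we have $\Sigma_k\ge J\ge b(k)$. For larger $k$, put $z=k+(m-1)J$. Bernoulli's inequality gives $b(k-J)\ge b(k)(k-J)/z$. By induction, (3) and convexity of $b$,

$$a_k^*\ge mb(k)/z=b'(k)\ge b(k)-b(k-1).$$

Therefore $\Phi(N)=\Sigma_N\ge b(N)\ge J\big(N/((m+1)J)\big)^m$. Taking $N=\lfloor t\rfloor\ge t/2$ proves (c) for $t\ge J$. For $t<J$, use $\Phi(t)\ge t$. ∎

### B.2 Proof of Theorem 1

*Existence.* Let $v_\gamma$ be the robust discounted value of following $K$. The nominal rows are feasible, so $v_\gamma\le1+P_\pi v_\gamma$. Stopping at $s'$ gives

$$v_\gamma(s)\le\mathbb E_s\tau_{s'}+v_\gamma(s'). \tag{4}$$

The spans are therefore bounded. Any limit point of $((1-\gamma)\min v_\gamma,\ v_\gamma-\min v_\gamma)$ as $\gamma\uparrow1$ solves (1) with equality, and its gain lies in $[0,1]$.

*Span.* Put $Y=\max h_K-h_K$, and let $F(q)$ be the maximum of $p^\top Y$ over rows $p$ feasible for $q$. The Bellman equation gives $F(P_{s,\pi(s)})\le Y(s)+1$. Take $\Phi$ from Lemma 1, with $m=1/\omega$ and $V$ the range of $Y$. We claim that

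$$q^\top\Phi(Y)\le\Phi(F(q)). \tag{5}$$

The claim is immediate if $Y$ is constant on the support of $q$. Suppose next that $q$ has two atoms, with $Y$-values $i<l$ and mass $t$ on $l$. Then $F(q)\ge i+t^\omega(l-i)$, and Lemma 1(b) gives

$$\Phi\big(i+t^\omega(l-i)\big)-\Phi(i)\ge t\big(\Phi(l)-\Phi(i)\big).$$

This is (5). In general, the distributions with a prescribed mean of $\Phi(Y)$ form a polytope whose vertices have at most two atoms. Joint convexity of $D_f$ makes $F$ concave, so its minimum on this polytope occurs at a vertex. This proves (5).

By (5) and Lemma 1(a), $\Phi(Y(S_t))-t$ is a nominal supermartingale. Start where $Y=0$ and stop where $Y$ is largest. This gives $\Phi(\max h_K)\le L$, and Lemma 1(c) proves (i).

*Best gain.* Now let $v_\gamma$ be the optimal robust discounted value of the whole MDP. Let $Q$ consist of the rows that minimize the expectation of $v_\gamma$. Every stationary policy satisfies $r_\pi+\gamma Q_\pi v_\gamma\le v_\gamma$. Averaging against any stationary distribution of $Q_\pi$ shows that $\bar g(P)\le(1-\gamma)\max v_\gamma$.

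Along a sequence $\gamma\uparrow1$, one deterministic policy $\pi$ is greedy for $v_\gamma$. On each loop $K$ of $\pi$, the vector $h_K+g(K)/(1-\gamma)$ is a discounted supersolution, so it dominates $v_\gamma$. Stopping as in (4) when the chain enters a loop gives

$$\max v_\gamma\le\max_Kg(K)/(1-\gamma)+O(1).$$

Hence $\bar g(P)\le\max_Kg(K)$. The reverse inequality follows from (1). ∎

## C CERTIFICATES AND ONLINE REGRET

Take $D$ to be a positive integer and $T\ge16$. Set $\iota=C\log(SADLT/p_\wedge)$ with $C$ large, using $L=1$ in the creation case. In each phase, every pair draws its successors from its own fresh i.i.d. sequence. This represents the interaction law exactly.

Two rows $q,q'$ are *$\beta$-close on $E$* if $|\sqrt{q(E)}-\sqrt{q'(E)}|\le\beta$. They are *$\beta$-close along $u$* if this holds for every sublevel set of $u$.

### C.1 Sampling and navigation

**Lemma 2.** *(a) A row and its estimate from $n$ samples are $\beta$-close on a fixed set with probability at least $1-2e^{-n\beta^2}$.*

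*(b) Suppose rows based in $C(P)$ and their empirical estimates are $\beta$-close on singletons, with $\beta\le\sqrt{p_\wedge}/(8S)$. Then the supports agree, and positive estimates are at least $p_\wedge/2$. For deterministic policies using these rows, stationary probabilities of loops and finite values of $1+\mathbb E_s\tau_{s'}$ change by a factor of at most two.*

*(c) Suppose each of $k$ requests for visits in a Markov chain is completed in expected time at most $t$ from every state, with $t\ge1$. Then all are completed in expected time $O(t\log2k)$.*

*Proof.* Part (a) is Chernoff's bound together with ${\rm kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$.

Part (b) follows O'Cinneide (1993). Each positive entry changes by a factor in $[(1-a)^2,(1+a)^2]$, where $a=1/(8S)$. By the Markov chain tree theorem, a stationary probability is a ratio of homogeneous polynomials of degree at most $S-1$ with nonnegative coefficients. It changes by a factor of at most $((1+a)/(1-a))^{2(S-1)}<2$. For hitting times, redirect $s'$ to $s$; the stationary probability of $s'$ becomes $1/(1+\mathbb E_s\tau_{s'})$.

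For (c), each block of $\lceil2t\rceil$ steps completes a given request with conditional probability at least $1/2$. Apply a union bound and sum the tail probabilities. ∎

Put $n_0=\lceil C\iota S^2(D^2+1/p_\wedge)\rceil$. The procedure ${\rm Explore}(n)$ calls a pair *known* once it has $n$ samples, and then freezes its estimate. It runs in blocks of $2D+1$ steps. Before each block, it uses backward induction to maximize the estimated probability of playing an unknown pair during the block. It stops if this maximum is below $1/4$, and otherwise follows the maximizing plan.

**Lemma 3.** *For $n\ge n_0$, there is an event of probability at least $1-T^{-2}$ on which the following hold. When ${\rm Explore}(n)$ stops, all pairs in $C(P)\times\mathcal A$ are known and satisfy Lemma 2(b). The set reachable from the current state in the estimated graph is $C(P)$. The expected number of steps taken on this event is $O(DSAn)$.*

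*Proof.* Use the event that every pair's first $n$ samples give $\sqrt{\iota/n}$-closeness on singletons. Known rows then have total variation error at most $\sqrt{S\iota/n}\le1/(16D)$. The true and estimated success probabilities of any block plan differ by at most $1/8$.

If a pair based in $C(P)$ is unknown, Markov's inequality gives a plan with true success probability at least $1/2$. The procedure therefore continues. Every block begun with accurate known rows succeeds with probability at least $1/8$. There are at most $SAn$ successes, so the expected number of such blocks is at most $8SAn$.

At termination the process has entered the closed communicating class $C(P)$, whose graph has been recovered. ∎

### C.2 Changing the nominal rows

The next proof uses the classical comparison of pairs of distributions through their testing curves (Blackwell, 1953).

**Lemma 4.** *Let $f\in\mathcal F_{\rm ne}$. Suppose $q,q'$ are $\beta$-close along $u$, and the positive entries of $q$ are at least $p_\wedge/2$. For every $p$ feasible for $q$ and every real $t$,*

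$$\sigma(q',u)\le p^\top u+C\beta\Big({\rm sp}(u)+p_\wedge^{-1/2}\,p^\top|u-t|\Big).$$

*Proof.* Lay the atoms of $q$ on $[0,1]$ in decreasing order of $p_i/q_i$, and let $w$ be the resulting step function of likelihood ratios. The function $G(a)=\int_0^aw$ is concave and nondecreasing, with $G(0)=0$. Also $G(q(E))\ge p(E)$ for every $E$.

Partition $[0,1]$ again into intervals of lengths $q_i'$, in increasing order of $u_i$. Let $p_i'$ be the integral of $w$ over interval $i$. Jensen's inequality gives $D_f(p'\|q')\le\int f(w)\le\delta$. For $E_z=\{u\le z\}$ with $q(E_z)>0$,

$$p'(E_z)=G(q'(E_z))\ge p(E_z)\min\Big\{1,\frac{q'(E_z)}{q(E_z)}\Big\}\ge p(E_z)-\frac{2\beta\,p(E_z)}{\sqrt{q(E_z)}} .$$

If $q(E_z)=0$, then $p(E_z)=0$. Consequently, reading $0/0$ as zero,

$$\sigma(q',u)-p^\top u\le2\beta\int_{\min u}^{\max u}\frac{p(E_z)}{\sqrt{q(E_z)}}\,dz .$$

If $p(E_z)>1/2$, then $x(q(E_z))>1/2$. Since $x(0)=0$, this forces $q(E_z)\ge c$. These values of $z$ contribute at most $C\,{\rm sp}(u)$ to the integral.

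Elsewhere the integrand is at most $\sqrt{2/p_\wedge}\min\{p(E_z),1-p(E_z)\}$. Bounding the minimum by its first term for $z<t$ and by its second for $z\ge t$ shows that its integral is at most $p^\top|u-t|$. ∎

The second error term is small on average along any stationary chain.

**Lemma 5.** *Let $f\in\mathcal F_{\rm ne}$. Fix a deterministic policy $\pi$ on $Z$ and two centers $Q,Q'$. Suppose their rows under $\pi$ have the same supports, contained in $Z$, and positive entries at least $p_\wedge/2$. Suppose $g\le1$ and $h:Z\to[0,H]$ satisfy (1) for $Q'$.*

*Assume the two rows at $s$ are $\beta_s$-close along $h$, and $\sum_{s\in I}\beta_s^2\le b^2$ for every set $I$ strongly connected under $\pi$. Then*

$$g^\pi_{{\rm rob},Q}(s)\ge g-Cb\big(H+\sqrt{S/p_\wedge}\big),\qquad s\in Z .$$

*Proof.* Since gains are nonnegative, we may assume $b\sqrt{S/p_\wedge}\le c$. Let $M$ be the transition matrix of $\pi$ under a kernel feasible for $Q$. Let $\mu$ be stationary on one of its recurrent classes $I\subset Z$. It suffices to bound $\mu^\top r_\pi$.

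Define

$$d_s=(Mh)(s)-h(s),\qquad m_s=\sum_{s'}M(s,s')|h(s')-h(s)|,\qquad e_s=C\beta_s(H+m_s/\sqrt{p_\wedge}).$$

Lemma 4 gives $g\le r_\pi(s)+d_s+e_s$. Since $\mu^\top d=0$, we obtain $\mu^\top r_\pi\ge g-\bar e$, where $\bar e=\mu^\top e$. We may assume $g\ge0$. The negative parts then satisfy $(d_s)_-\le1+e_s$.

Fix $s\in I$ and put $\phi=(h-h(s))_+$. Jensen's inequality gives $(M\phi-\phi)(z)\ge-(d_z)_-$ at every state $z$. Since $\mu^\top(M\phi-\phi)=0$ and $\phi(s)=0$,

$$\mu(s)(M\phi)(s)\le\sum_{z\ne s}\mu(z)(d_z)_- .$$

Using $m_s=2(M\phi)(s)-d_s$, we conclude that $\mu(s)m_s\le2(1+\bar e)$. The class $I$ is strongly connected under $\pi$, so Cauchy–Schwarz yields

$$\bar e\le CbH+C(1+\bar e)\sum_{s\in I}\beta_s/\sqrt{p_\wedge}\le CbH+C(1+\bar e)\,b\sqrt{S/p_\wedge}.$$

Absorbing the term containing $\bar e$ proves the lemma. ∎

With creation we use the standard Lagrangian dual (Ben-Tal et al., 2013).

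**Lemma 6.** *Let $f\notin\mathcal F_{\rm ne}$ and $\kappa=\kappa_f(2/p_\wedge)$. Suppose $q,q'$ have the same support and positive entries at least $p_\wedge/2$. If they are $\beta$-close along $u$ and $\beta^2\le p_\wedge/2$, then*

$$|\sigma(q,u)-\sigma(q',u)|\le C\beta\,\kappa\log(2/p_\wedge)\,{\rm sp}(u).$$

*Proof.* Some strictly positive row has divergence below $\delta$, so Slater's condition holds. There are multipliers $\lambda\ge0$ and $\eta$ with

$$\sigma(q,u)=\eta-\lambda\delta+\sum_{q_i>0}q_i\phi(u_i),\qquad \phi(v)=\inf_{t>0}\{t(v-\eta)+\lambda f(t)\}.$$

Coordinates outside the support contribute zero and impose only $u_i-\eta+\lambda f'(\infty)\ge0$. These constraints are the same for $q'$. Weak duality therefore gives

$$\sigma(q,u)-\sigma(q',u)\le\int\big[q'(\phi(u)\le z)-q(\phi(u)\le z)\big]dz. \tag{6}$$

Since $\phi$ is nondecreasing, the integrand is at most $3\beta\sqrt{q(\phi(u)\le z)}$. Evaluating the Lagrangian at the row $q$ also gives $\lambda\le{\rm sp}(u)/\delta$.

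The function $\phi$ is concave, vanishes at $\eta$, and satisfies $\phi(v)\le v-\eta$. Its positive part is therefore 1-Lipschitz. The range $z\ge0$ contributes at most $3\beta\,{\rm sp}(u)$ to (6).

Let $p$ attain $\sigma(q,u)$, and put $w_i=p_i/q_i\le2/p_\wedge$. This ratio minimizes the expression defining $\phi(u_i)$. If $u_i<\eta$, then $w_i\ge1$ and $u_i-\eta+\lambda f'_+(w_i)\ge0$. Hence

$$-\phi(u_i)\le\lambda\psi(w_i)\le\lambda\kappa\sqrt{w_i},\qquad\text{so}\qquad \sum_iq_i\,\phi(u_i)_-^2\le\lambda^2\kappa^2 .$$

For $z<0$, this gives $\sqrt{q(\phi(u)\le z)}\le\min\{1,\lambda\kappa/|z|\}$. The probability vanishes once this bound is below $\sqrt{p_\wedge/2}$. Integrating, and then exchanging $q$ and $q'$, proves the claim. ∎

### C.3 Greatest certificates

Fix an integer $H\ge1$ and let $\Gamma=\{-\infty\}\cup\{0,1/T,\dots,H\}$. A *level* is a multiple of $1/T$ in $[-1,1]$.

Given a center $Q$, a set of pairs $\mathcal X$ and a level $g$, a *certificate* is a vector $h\in\Gamma^{\mathcal S}$ with the following property. For each $s$ with $h(s)>-\infty$, some $(s,a)\in\mathcal X$ satisfies

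$$g+h(s)\le r(s,a)+\sigma(Q_{s,a},h).$$

Here $\sigma=-\infty$ if a feasible row gives positive mass to a state where $h=-\infty$. The chosen actions, extended arbitrarily, form a *witness policy*. It satisfies (1) on the set where $h$ is finite. The certificate is *nontrivial* if that set is nonempty.

Since $\sigma$ is monotone, certificates are closed under pointwise maxima. There is therefore a greatest one, $h[Q,\mathcal X,g]$. To compute it, start from the constant $H$ and repeatedly lower a violating coordinate by one grid point. The vector always dominates every certificate, and the iteration ends after at most $S|\Gamma|$ changes.

For $e=(s,a)\in\mathcal X$, let $\mathcal X^e$ be $\mathcal X$ with all other actions at $s$ removed.

**Lemma 7.** *Fix $\mathcal X$, a vector $h^*$, and sample sizes $n_e$. Estimate each row $e\in\mathcal X$ from independent samples, obtaining $\widehat P$. Suppose $H\le CSL$. With probability at least $1-T^{-2}$, every $P_e$ and $\widehat P_e$ are $\sqrt{\iota/n_e}$-close on singletons, along $h^*$, and along all the vectors $h[\widehat P,\mathcal X,g]$ and $h[\widehat P,\mathcal X^{e'},g]$.*

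*Proof.* Fix one of these sets of pairs, a level, and a state $s$. For $t\in\Gamma$, let $h^{s,t}$ be the greatest vector that equals $t$ at $s$ and meets the certificate conditions at all other states. It is independent of the samples from the rows at $s$.

Let $h$ be the greatest certificate and take $t=h(s)$. Then $h\le h^{s,t}$. By monotonicity, $h^{s,t}$ also meets the condition at $s$. It is thus a certificate, and $h=h^{s,t}$.

Apply Lemma 2(a) conditionally on the rows away from $s$. A union bound over the polynomially many rows, sets of pairs, levels, values $t$ and sublevel sets completes the proof. ∎

### C.4 Regret without creation

Set $H=\lceil4(1+1/\omega)S^{1-\omega}(3L)^\omega\rceil$ and $N_\ell=2^{\ell-1}N_1$. Put $b_\ell=\sqrt{4LSA\iota/N_\ell}$. Let $\varepsilon_\ell$ be the error $Cb_\ell(H+\sqrt{S/p_\wedge})$ from Lemma 5, rounded up to a multiple of $1/T$. Choose $N_1=\iota\cdot{\rm poly}(S,A,L,1/p_\wedge)$ so that $b_1\le\sqrt{p_\wedge}/(8S)$ and $\varepsilon_1\le1/8$.

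**Algorithm 1 (certified elimination).** Run ${\rm Explore}(n_0)$ to obtain $C(P)$ and an estimate $P^0$. Write $\mu_K^0$ for the stationary distribution of a loop under $P^0$. Set $\mathcal Y_1=C(P)\times\mathcal A$. For each pair $e=(s,a)$, let $\pi^e$ be any policy that plays $a$ at $s$. In phase $\ell=1,2,\dots$:

1. Let $\mathcal X$ be the union of the loops contained in $\mathcal Y_\ell$. Among $P^0$-stationary distributions on $\mathcal X$, choose $\rho$ maximizing $\sum_{e\in\mathcal X}\log\rho(e)$. Decompose it as $\rho=\sum_iw_i\mu^0_{K_i}$, using at most $SA$ loops.
2. For each $i$, travel to a state of $K_i$ with a policy that minimizes its $P^0$-expected hitting time. Follow $K_i$ until each $e\in K_i$ has been played $\lceil N_\ell w_i\mu^0_{K_i}(e)\rceil$ times. While following the loop, announce $\pi^e$ when playing $e$.
3. Form $\widehat P_e$ from this phase's first $n_e=\lceil N_\ell\rho(e)\rceil$ samples of each $e\in\mathcal X$. Let $\widehat g$ be the largest level at which $h[\widehat P,\mathcal X,g]$ is nontrivial.
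4. Put $e=(s,a)\in\mathcal X$ in $\mathcal Y_{\ell+1}$ if $h[\widehat P,\mathcal X^e,\widehat g-3\varepsilon_\ell]$ is finite at $s$. In that case, replace $\pi^e$ by a witness policy of this certificate.

Stop at time $T$. If a step is undefined, play arbitrarily thereafter.

The stationary distributions on a set of pairs form a polytope whose vertices are the loop distributions. Thus Step 1 needs only linear programs, one concave maximization, and a Carathéodory decomposition. Steps 3 and 4 use ${\rm poly}(S,A,L,T)$ evaluations of $\sigma$.

*Proof of Theorem 2(i).* By Theorem 1, fix a loop $K^*$ with gain $\bar g=\bar g(P)$ and bias $h^*$, extended by zero outside the loop. We work on the event of Lemma 3 and apply Lemma 7 conditionally at the start of each phase. We prove by induction that $K^*\subset\mathcal Y_\ell$.

*The design controls every strongly connected set.* For each loop $K\subset\mathcal X$, first-order optimality of $\rho$ gives

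$$\sum_{e\in K}\mu_K^0(e)/\rho(e)\le|\mathcal X|\le SA .$$

Kac's formula and Lemma 2(b) give $\mu_K^0(e)\ge1/(4L)$. With $\beta_e^2=\iota/n_e$, it follows that

$$\sum_{e\in K}\beta_e^2\le b_\ell^2 . \tag{7}$$

In particular, Lemma 2(b) applies to $\widehat P$.

Now let $I$ be strongly connected under a deterministic policy that uses pairs of $\mathcal X$. Every edge of $\mathcal X$ lies on a cycle, so the strongly connected component of $\mathcal X$ containing $I$ is closed under $\mathcal X$. Keep the policy on $I$, and direct the rest of this component toward $I$ along shortest paths. The resulting loop contains all the pairs used on $I$. Hence (7) supplies the hypothesis of Lemma 5.

*Elimination is correct.* Write $\varepsilon=\varepsilon_\ell$. Apply Lemma 5 from $\widehat P$ to $P$. The witness policy of any computed certificate at level $g$ has true robust gain at least $g-\varepsilon$ wherever the certificate is finite. Thus $\widehat g\le\bar g+\varepsilon$.

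Next apply Lemma 5 from $P$ to $\widehat P$, using $h^*$. The empirical robust gain of $K^*$ is at least $\bar g-\varepsilon$. Its empirical hitting times are at most $3L$, so Theorem 1 gives an empirical bias in $[0,H]$. Round this bias down to the grid and extend it by $-\infty$. This is a certificate using only $K^*$ at every level up to $\bar g-\varepsilon-1/T$.

Since $\varepsilon\ge1/T$, we obtain $\widehat g\ge\bar g-3\varepsilon$ and

$$-1\le\widehat g-3\varepsilon\le\bar g-\varepsilon-1/T .$$

For $e\in K^*$ we have $K^*\subset\mathcal X^e$, so all pairs of $K^*$ survive. Moreover, every surviving pair $e=(s,a)$ satisfies

$$g^{\pi^e}_{{\rm rob},P}(s)\ge\widehat g-4\varepsilon\ge\bar g-7\varepsilon . \tag{8}$$

*Summing the regret.* Condition on a history in which all earlier estimates were accurate. By Lemma 2(b), travel in phase $\ell$ takes $O(DSA)$ steps in expectation. On $K_i$, each request in Step 2 takes expected time at most $L+1+2N_\ell w_i$. Lemma 2(c) bounds the total expected time on loops by $C(N_\ell+SAL)\log2S$.

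For $\ell\ge2$, inequality (8) therefore bounds the conditional expected regret of the phase by

$$CDSA+C\varepsilon_{\ell-1}(N_\ell+SAL)\log2S .$$

A completed phase lasts at least $N_\ell$ steps. Every phase $\ell\ge2$ that starts thus has $N_\ell\le2T$. Summing the geometric series gives the leading term of the theorem. Exploration and the first phase give polynomial terms. The failure events have total probability $O(T^{-2}\log T)$ and contribute $O(1)$. ∎

### C.5 Regret with creation

By data processing, the row $(1-x(0))q+x(0)\mathbf e_z$ is feasible for $q$, for every state $z$. Hence

$$\min u\le\sigma(q,u)\le\min u+(1-x(0))\,{\rm sp}(u).$$

Every optimal robust discounted value therefore satisfies

$${\rm sp}(v)\le1/x(0). \tag{9}$$

Letting the discount tend to one gives a solution of the optimal Bellman equation with gain $\bar g(P)$ and bias $h^*\in[0,1/x(0)]^{\mathcal S}$.

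**Algorithm 2 (explore and certify).** Put $H=\lceil1/x(0)\rceil$, $\kappa=\kappa_f(2/p_\wedge)$ and $n=\max\{n_0,\lceil(\kappa T/\Lambda)^{2/3}\rceil\}$. Collect $n$ samples of every pair, using the uniform policy if $D_0\le DSA$ and ${\rm Explore}(n)$ otherwise. Find the largest level at which $h[\widehat P,\mathcal S\times\mathcal A,g]$ is nontrivial. Announce its witness policy for all remaining rounds.

*Proof of Theorem 2(ii).* Lemmas 2(c) and 3 bound the expected cost of collection by $\widetilde O(\Lambda n)$. A nontrivial certificate is finite everywhere, because feasible rows can reach every state.

By Lemmas 6 and 7, the true and empirical values of $\sigma$ differ by at most $\varepsilon=\widetilde O(\kappa/\sqrt n)$ at $h^*$ and at the selected certificate. We may assume $\varepsilon\le1/2$. Rounding $h^*$ shows that the selected level is at least $\bar g-\varepsilon-2/T$. By (1), the committed policy loses at most $2\varepsilon+2/T$ per round.

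The regret is thus $\widetilde O(\Lambda n+\kappa T/\sqrt n)$, and the choice of $n$ gives the claim. ∎

## D LOWER BOUNDS

### D.1 A testing inequality

Consider models indexed by $\nu\in[n]^k$, with $n\ge2$, that share their rewards and initial state. They differ only at $k$ groups of $n$ *decision pairs*. In group $j$, pair $\nu_j$ has a *special* row and the others have *ordinary* rows. Suppose the relative entropy from each ordinary row to its special version is at most $I$.

For a fixed learner, let $R=\max_\nu\mathbb E_\nu{\rm Reg}(T)$.

**Lemma 8.** *Suppose each policy determines distributions $w_j(\pi,\cdot)$ on $[n]$, independent of $\nu$, such that its loss at every reachable state is at least*

$$\frac\Delta k\sum_{j=1}^k\big(1-w_j(\pi,\nu_j)\big).$$

*Suppose the expected number of plays of decision pairs is at most $N>0$ in every model. If $IN\le kn/256$, then $R\ge\Delta T/4$.*

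*Proof.* Let $N_j$ count the plays in group $j$, and put $m=8N/k$. The average over $j$ of $\mathbb P_\nu(N_j>m)$ is at most $1/8$.

Fix $j$ and the other coordinates of $\nu$. Stop the interaction just before it observes more than $m$ transitions from group $j$. The variables

$$F_a=\mathbf 1\{N_j\le m\}\,T^{-1}\sum_{t<T}w_j(\pi_t,a)$$

are functions of the stopped history and sum to at most one.

Compare $\nu_j=a$ with the model in which all rows of group $j$ are ordinary. By the chain rule, the relative entropies of the stopped histories sum over $a$ to at most $Im$. Pinsker's and Jensen's inequalities give

$$\frac1n\sum_a\mathbb E_{\nu_j=a}F_a\le\frac1n+\sqrt{\frac{Im}{2n}}\le\frac58 .$$

Under a uniform prior on $\nu$, the average weight on the special pairs is therefore at most $3/4$. ∎

### D.2 Selecting the regime

Each construction below has states $s_0,\dots,s_{d-1}$, with $S/3\le d\le S$, and one auxiliary state $o$. Interaction starts at $s_0$. At $o$, action 1 moves to $s_0$. The other actions at $o$ use the following row.

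| Regime | Row |
|---|---|
| core | $\mathbf e_{s_0}$ |
| all | uniform on $\{s_0,\dots,s_{d-1}\}$ |
| bell | $(1-q_\star)\mathbf e_o+q_\star\mathbf e_{s_0}$ |

Each construction will have two properties. First, in every transition graph containing the core, every closable set other than $\{o\}$ meets every closed set. Second, some feasible kernel closes $\mathcal S\setminus\{o\}$.

The first row then makes the core weakly communicating. For $d\ge1/q_\star$, the second row has no core edge, although no feasible version of it stays at $o$ surely. This gives the regime all. The third row can be made absorbing, so some feasible kernel is not weakly communicating. With creation this gives the regime bell. Without creation, we check $\delta<\delta_f^{\rm bell}$ below.

When $q_\star>0$, put $\zeta=q_\star(1-q_\star)/2$. Convexity of $\theta_f$, with $\theta_f(0)=0$ and $\theta_f(q_\star)=\delta$, gives

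$$\theta_f(t)-\delta\ge(\delta/q_\star)(t-q_\star),\qquad t\ge q_\star . \tag{10}$$

In what follows, a constant $C_1$ is chosen large first, and $C_0$ afterward.

### D.3 A common frame without creation

Let $f$ be KL or Pearson, and assume the conditions of Theorem 3(ii). Besides $o$, the MDP has a path, a sequence of gates, and a decision region. The last two parts each use at most $S/4$ states.

- On the path $s_0,\dots,s_{d-1}$, actions earn reward one and advance deterministically. The last state leads to the first gate.
- The only exception is action 1 at $s_0$, called the *probe*. It earns zero and stays at $s_0$ with probability $1-\zeta$. Otherwise it moves uniformly to $\mathcal S\setminus\{s_0,o\}$.
- Gate $i$ advances with probability $q_i<1-q_\star$ and otherwise returns to $s_0$, under every action. The last gate advances to the entry of the decision region.
- The decision region exits only to $s_0$.

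All other rewards are zero. Write $\bar q=\prod_iq_i$ and $\bar x=\prod_ix(q_i)$. Let $W(\pi)$ be the largest expected time from the entry to $s_0$ over feasible kernels, and let $W^*=\min_\pi W(\pi)$.

Both constructions will satisfy

$$C_1S/B\le\bar q\le CC_1S/B,\qquad \bar xW^*\le2S. \tag{11}$$

Under any actions and from any starting state, a nominal stay in the region will take $O(S)$ expected steps and contain $O(k)$ expected plays of decision pairs. Core edges will lead from every state of the region to $s_0$ under every policy.

*Loss.* Let $\alpha$ be the probability that $\pi$ probes at $s_0$. Let the adversary delete the probe's jump, maximize all gate probabilities, and attain $W(\pi)$. If $u\le S$ is the resulting expected number of gate visits after a traversal of the path, renewal at $s_0$ gives

$$g^\pi_{{\rm rob},P}(s)\le\frac{(1-\alpha)d}{\alpha+(1-\alpha)(d+u+\bar xW(\pi))}\le\frac d{d+u+\bar xW(\pi)+\alpha}$$

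for all $s\ne o$. For $\alpha=0$, no feasible kernel makes the expected excursion longer. Hence $\bar g\ge d/(d+u+\bar xW^*)$. By (11),

$$\bar g-g^\pi_{{\rm rob},P}(s)\ge c\min\Big\{1,\frac{\bar x(W(\pi)-W^*)+\alpha}S\Big\}. \tag{12}$$

*Information.* By (12), the expected number of probes is at most $CSR$. At most $T/d+1$ other excursions start at $s_0$, and each enters the region with probability $\bar q$. If $R\le T/(SB)$, the expected number of decision plays is thus at most $CkT/B$. Lemma 8 now gives the following criterion. If $\Delta\le1$,

$$I\le cnB/T,\qquad\text{and}\qquad \bar x(W(\pi)-W^*)\ge\frac{S\Delta}k\sum_j\big(1-w_j(\pi,\nu_j)\big), \tag{13}$$

then

$$R\ge c\min\{T/(SB),\ \Delta T\}. \tag{14}$$

*Family membership.* Here $C(P)=\mathcal S\setminus\{o\}$. Core edges lead from each of its states to $s_0$ under every policy. This proves both properties required in Section D.2. It also gives $\delta<\delta_f^{\rm bell}(P)$, since $\{o\}$ is not nominally closable.

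Nominal excursions from $s_0$ have expected length $O(S)$. Under the uniform policy, an excursion plays any given pair based in $C(P)$ with probability at least $c/(SA^2)$. Hence $D_0\le CS^2A^2\le B$.

A deterministic policy that probes has hitting times $O(S^2)$. For one that does not, an excursion passing all gates will visit every recurrent state. Its hitting times to recurrent states are then $O(S/\bar q)$. Thus $D_{\rm cmp}\le B$ for large $C_1$.

All positive probabilities below will be at least $1/B$, and every core edge will exceed $q_\star$ by at least $cC_1/B$. Then (10) gives $\Delta_\theta\ge1/B$. A nonempty set $I\subset C(P)$ that misses a closable set also misses $s_0$, so a core edge leaves it. Hence $\Delta_{\rm bell}\ge1/B$. The bound on $H_{\rm loc}$ is checked separately in each construction.

### D.4 An almost deletable exit

**Proposition 1.** *Under the conditions of Theorem 3(ii), every $\xi\in\Xi_f$ satisfies*

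$$\mathfrak R_f^\xi(T;B)\ge c\,S(B/S)^\omega\sqrt{BSAT}/\log B .$$

*Proof. Gates.* The ratio in (2) is continuous, below one, and zero near $t=1$. As $t\downarrow0$, it tends to $1/2$ for Pearson. It tends to $0$ for KL, because $x(t)\ge\delta/\log(1/t)$ for small $t$. Thus $\omega<1$, and the supremum is attained unless $f$ is Pearson with $\omega=1/2$.

If it is attained at $q^\circ$, use gates of probability $q^\circ$, as many as possible subject to $\bar q\ge C_1S/B$. This requires $O(\log B)\le S/4$ gates. In the remaining case, use one gate with probability $C_1S/B$. In both cases,

$$U:=d/\bar x=\Theta\big(S(B/S)^\omega\big),\qquad U\le B/C_1 .$$

*Decision region.* Use a complete binary tree with $M\in(S/16,S/8]$ leaves, entered at its root. At an inner node, action 1 moves left and the others move right. Each action at a leaf either exits to $s_0$ or stays there. The leaf pairs form one group, so $k=1$ and $n=MA$.

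The ordinary and special exit probabilities $q,q'$ are defined by

$$y(q)=1/U,\qquad y(q')=(1+\eta)/U,\qquad 0<\eta\le1 .$$

For $t>q_\star$ close to $q_\star$, we have

$$(1-q_\star)y(t)\le t-q_\star\le Cy(t)\log(1/y(t)). \tag{15}$$

The first inequality follows from convexity of $y$, with $y(q_\star)=0$ and $y(1)=1$. For the second, write $y=y(t)$. Feasibility gives

$$\theta_f(t)-\delta\le t\big[f(0)-f(y/t)\big]+(1-t)\Big[f\Big(\frac1{1-t}\Big)-f\Big(\frac{1-y}{1-t}\Big)\Big].$$

For KL and Pearson the right side is at most $Cy\log(1/y)$. Now use (10).

Convexity of $y$ also gives $q'-q\le\eta(q-q_\star)$. Both probabilities are bounded away from $0$ and $1$. Hence (15) yields

$$I\le C\eta^2(\log B)^2/U^2 .$$

Let $w(\pi,\cdot)$ be the distribution of the first leaf pair played after entry. At a leaf, the worst-case expected holding time is the reciprocal of the policy's average of $y$ over the exit probabilities. It follows that $W^*=\log_2M+U/(1+\eta)$, which verifies (11), and that

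$$W(\pi)-W^*\ge\tfrac14\eta U\big(1-w(\pi,\nu)\big).$$

Choose $\eta=cU\sqrt{SAB/T}/\log B$. Then (13) holds with $\Delta=c\eta$. For $T\ge(SAB)^{C_0}$, we have $\eta\le1/(SB)$, and (14) gives the claimed bound.

*Remaining family conditions.* By (15), $q-q_\star\ge cC_1/B$. A leaf's self-loop is outside the core if $q_\star\ge1/2$, and has a constant margin otherwise. All remaining core edges also have constant margins.

Lowering all exit probabilities at an ordinary leaf to $q_\star$ lets the adversary close that leaf. A loop through another leaf is disjoint from it. Thus $\epsilon_{\rm wc}\le2(q-q_\star)$. Every center in the definition of $H_{\rm loc}$ therefore has exit probabilities at least $(q+q_\star)/2$.

By (15), feasible rows around these centers exit with probability at least $c/(U\log B)$. Under every policy and every such kernel, $s_0$ is reached in expected time $O(S+U\log B)$. An optimal robust discounted value $v$ is the value of one of these policy–kernel pairs, so $|v(s)-v(s_0)|\le\mathbb E_s\tau_{s_0}$. Since $\omega<1$ and $B\ge S^{C_0}$, this gives $H_{\rm loc}\le B$. ∎

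### D.5 A ladder of rare transitions

**Proposition 2.** *For KL, under the conditions of Theorem 3(ii), every $\xi\in\Xi_f$ satisfies*

$$\mathfrak R_f^\xi(T;B)\ge c\,SB\sqrt{AT}/(\log B)^2 .$$

*Proof. Decision region.* Put $k=\lfloor S/24\rfloor$, $q=1/B$ and $x_*=x(q)$. Then $x_*\ge\delta/\log B$, and $x_*\to0$ as $B\to\infty$. Define $q'$ and $v$ by

$$x(q')=(1+\eta)x_*,\qquad y(v)=x_*/(1-x_*).$$

The region has states $z_l,z_l'$ for $1\le l\le3k$, and is entered at $z_1$. Use the conventions $z_0=z_1$ and $z_{3k+1}=s_0$. From $z_l'$, every action moves to $z_{l+1}$ with probability $v$ and to $z_l$ otherwise.

From $z_l$, an action falls to $z_{l-1}$ with probability $q$ or $q'$, and otherwise moves to $z_l'$. Each level $k<l\le2k$ is a group of $n=A$ decision pairs. Its special action $\nu_l$ uses $q$, and its other actions use $q'$. All actions at the remaining levels use $q$.

For a stationary policy and feasible kernel, let $x_l$ and $y_l$ be the probabilities of falling from $z_l$ and climbing from $z_l'$. The expected time $T_l$ from $z_l$ to $z_{l+1}$ satisfies

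$$T_l=\frac{2-x_l+x_lT_{l-1}}{(1-x_l)y_l},\qquad T_0=0 . \tag{16}$$

This increases with $x_l$ and $T_{l-1}$, and decreases with $y_l$. The worst case therefore has $y_l=y(v)$ and $x_l=(1+\eta_l)x_*$. Here $\eta_l=\eta(1-\pi(\nu_l|z_l))$ on decision levels, and $\eta_l=0$ elsewhere.

Put $a=(2-x_*)/x_*$. Then $T_l\ge a+(1+\eta_l)T_{l-1}$, with equality when $\eta_l=0$. Induction gives $T_l\ge la+a\sum_{i\le l}(i-1)\eta_i$. Summing over $l$,

$$W^*=\frac{3k(3k+1)a}2,\qquad W(\pi)-W^*\ge ak^2\sum_l\eta_l\ge cW^*\sum_l\eta_l . \tag{17}$$

For the nominal probabilities, (16) gives $T_l=O(1)$ under any actions, since $v>q_\star$ and $q'$ is small.

*Gates.* Fix a constant $q^\circ\in(0,1-q_\star)$. Start with the least number $i$ of gates of probability $q^\circ$ such that $x(q^\circ)^iW^*\le S$. Since $S\le W^*\le CS^2\log B$, we have $(q^\circ)^{-i}\le(S\log B)^C$.

Add one gate so that $\bar q=C_1S/B$. Its probability lies in $[1/B,B^{-1/2}]$, so its largest feasible probability is at least $\delta/\log B$. There are at most $S/4$ gates, and

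$$cS/\log B\le\bar xW^*\le S . \tag{18}$$

*Testing.* Differentiating ${\rm kl}(x(t)\|t)=\delta$ gives, for small $t$ and $x=x(t)$,

$$\frac{d\log x}{d\log t}=\frac{x-t}{x(1-t)\log\frac{x(1-t)}{t(1-x)}}\ge\frac1{2\log(1/t)} .$$

When $\eta\log B$ is small, it follows that $q'-q\le Cq\eta\log B$. Hence $I\le C\eta^2(\log B)^2/B$.

Choose $\eta=cB\sqrt{A/T}/\log B$. By (17) and (18), condition (13) holds with $\Delta=ck\eta/\log B$. The condition on $T$ ensures all the smallness requirements and gives $\Delta\le1/(SB)$. Now (14) proves the bound.

*Remaining family conditions.* By (15), $v-q_\star\ge c/\log B$. The other core edges have constant margins, as in Proposition 1.

Each center in the definition of $H_{\rm loc}$ differs entrywise from $P$ by at most $1/(4B)$. The probe's jump is still deletable, so a deterministic policy that probes has discounted value zero at $s_0$. An optimal deterministic policy therefore does not probe.

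Under that center, such a policy is irreducible on $C(P)$. It passes the gates with probability at least $\bar q/2$ and crosses the ladder in expected time $O(S)$. Its hitting times are $O(S/\bar q)$, and (4) gives $H_{\rm loc}\le B$. ∎

### D.6 Creation

Fix a constant $0<q_0\le\min\{1/8,x(0)/2\}$ with $x(2q_0)<1$. If $q_\star>0$, also require $2q_0\le\zeta$. Write $\kappa=\kappa_f(x(0)B/2)$.

**Lemma 9.** *For $f\notin\mathcal F_{\rm ne}$ and $B\ge1/q_0$, there is $q\in[1/B,q_0]$ such that*

$$x(q+\varepsilon)-x(q)\ge c\kappa\varepsilon/\sqrt q,\qquad0<\varepsilon\le cq .$$

*Proof.* Fix $q\le q_0$ and put $t=x(0)/(2q)$. Concavity and $x(2q_0)<1=x(1)$ give $x(q+\varepsilon)-x(q)\ge c\varepsilon$.

Consider the binary divergence

$$F(z,q)=qf(z/q)+(1-q)f\big((1-z)/(1-q)\big).$$

Its first term has derivative $-\psi(z/q)$ in $q$ almost everywhere, and slope at most $f'(\infty)$ in $z$. Its second term is Lipschitz while $z$ stays bounded away from one. For $0\le u\le(1-x(2q_0))/2$, we obtain

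$$F(x(q)+u,\ q+\varepsilon)\le\delta-\varepsilon\psi(t)+C(u+\varepsilon).$$

If $\psi(t)>C$, take $u=\varepsilon(\psi(t)/C-1)$. This is in the permitted range because $\psi(t)\le f'(\infty)t$ and $\varepsilon\le cq$. Combining the two estimates gives

$$x(q+\varepsilon)-x(q)\ge c(1+\psi(t))\varepsilon .$$

Choose $q$ so that $(1+\psi(t))/\sqrt t$ is within a factor of two of its supremum over the available range. On the omitted range $1\le t\le x(0)/(2q_0)$, the ratio $\psi(t)/\sqrt t$ is bounded by a constant. ∎

**Proposition 3.** *The lower bound in Theorem 3(iii) holds.*

*Proof. Construction.* Arrange $d=\lceil S/2\rceil$ hubs $s_0,\dots,s_{d-1}$ in a cycle. Attach $o$ to $s_0$. Attach a leaf $z_i$ to $s_i$ for $1\le i\le k=\lfloor S/2\rfloor-1$.

At a hub, action 1 advances around the cycle. Every other action moves to the attached state with probability $\varrho$ and otherwise stays put. If no state is attached, these actions stay put. Action 1 earns reward one at the hubs and at $o$; all other rewards are zero. Set

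$$\varrho=C_1SA/\Lambda_\xi\le q_0 .$$

At $z_i$, the special action $\nu_i$ stays with probability $q$ from Lemma 9. The other actions stay with probability $q+\varepsilon$. The remaining mass returns to $s_i$. There are thus $k$ groups of $n=A$ pairs, and $I\le C\varepsilon^2/q$.

*Loss.* Put $h_0=1/(1-x(q)+x(0))$ and $g_0=(1-x(q))h_0$. Both lie between positive constants. Let $h$ equal zero on the leaves and $h_0$ elsewhere. The policy using the special actions at leaves and action 1 elsewhere satisfies (1) with $(g_0,h)$. Hence $\bar g\ge g_0$.

Fix any policy $\pi$ and index $i$. At every non-leaf, let the adversary use $(1-x(0))P_{s,a}+x(0)\mathbf e_{z_i}$. At leaves, let it maximize the probability of staying and send the rest to the attached hub. For this kernel $Q$, the residual

$$g_0+h(s)-r(s,a)-Q_{s,a}^\top h$$

is nonnegative everywhere. It is at least $g_0$ for hub actions other than 1. It equals $h_0[x(q+\varepsilon)-x(q)]$ for ordinary leaf actions.

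Each leaf returns to its hub with probability at least $1-x(2q_0)$. Every stationary distribution $\mu$ therefore gives the non-leaves mass at least $c$. The added transitions then give $\mu(z_i)\ge c$, and consequently $\mu(s_i)\ge c$. Averaging the residuals shows that, at every state and for every $i$,

$$\bar g-g^\pi_{{\rm rob},P}\ge c\big(1-\pi(1|s_i)\big)+\frac{c\kappa\varepsilon}{\sqrt q}\big(1-\pi(\nu_i|z_i)\big). \tag{19}$$

*Testing.* Nominally, a leaf is entered only by an action other than 1 at its hub. Such an action succeeds with probability $\varrho$, and the resulting stay has bounded expected length. The first term of (19) bounds the expected number of decision plays by $C\varrho R$.

Average the second term of (19) over $i$. Either the information condition of Lemma 8 fails, or its conclusion holds. In both cases,

$$R\ge c\min\Big\{\frac{SAq}{\varrho\varepsilon^2},\ \frac{\kappa\varepsilon T}{\sqrt q}\Big\}.$$

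Take $\varepsilon=\sqrt q\,(SA/(\varrho\kappa T))^{1/3}$, which is at most $cq$ for the stated horizons. This gives $R\ge c\Lambda_\xi^{1/3}(\kappa T)^{2/3}$.

*Family membership.* The kernel is communicating and $p_{\min}\ge1/B$. The cycle edges and leaf returns belong to the core. In any graph containing the core, every closed set therefore contains all hubs, and every closable set other than $\{o\}$ contains a hub. If $q_\star>0$, the entrance to $o$ is deletable, so Section D.2 selects the regime. If $q_\star=0$, the core is the full nominal graph.

Core edges have constant margins when $q_\star>0$, and $\Delta_\theta=\infty$ otherwise. Also $\Delta_{\rm bell}=p_{\min}$, and (9) bounds $H_{\rm loc}$.

Finally, $D(P)\le C(S+1/\varrho)$. Under the uniform policy, a circuit of the hubs takes expected time $O(SA)$ and plays any given pair with probability at least $c\varrho$. Hence $D_0(P)\le CSA/\varrho$. For large $C_1$, we have $D_0(P)\le B$ when $\xi\in\Xi_f$, and $D(P)\le B$ when $\xi={\rm any}$. ∎

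### D.7 Proof of Theorem 3

By Appendix A, it suffices to prove (i) for $\xi={\rm any}$. Apply Theorem 2(i) with $D=\lceil B\rceil$, $L=B$ and $p_\wedge=1/B$. Since $B\ge S$,

$$S^{1-\omega}B^\omega+\sqrt{SB}\le2S(B/S)^{\bar\omega}.$$

The polynomial term is absorbed when $T\ge(SAB)^{C_0}$.

For (ii), Proposition 1 matches this bound when $\omega\ge1/2$, which includes Pearson at every radius. Proposition 2 matches it for KL when $\omega<1/2$. The lower bounds pass to the family ${\rm any}$ by inclusion.

For (iii), apply Theorem 2(ii) with $D_0=B$ on the benchmark families and $D_0=\infty$ on the family ${\rm any}$. Proposition 3 gives the lower bound. ∎
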